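\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ext}{L_{\mathrm{Ext}}}
\newcommand{\Int}{L_{\mathrm{Int}}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mdist}{\overline{\operatorname{dist}}}

\begin{document}

\begin{frontmatter}

\title{A sharp finite representation theorem for projective families of distributions with structured input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A family of distributions that takes a relational database as input has an Aldous--Hoover--Kallenberg (AHK) representation exactly when it is projective on domains of every size.
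We prove a finite form of this theorem and determine the domain size that it requires.
Suppose that there are $b$ intensional relation symbols, of arity at most $r$.
If the family is projective on domains of size up to $(C_rk^{r+1}b/\varepsilon^2)^{2^{r-1}}$, then an AHK model approximates it on $k$-element inputs with mean error $\varepsilon$, whatever the extensional vocabulary.
The exact representation theorem follows in the limit.
A matching construction shows that $\Theta(b^{2^{r-1}})$ is the true threshold in every arity, even if all extensional predicates are unary.
For a fixed vocabulary, projectivity up to size $n$ gives error $O(n^{-2^{-r}})$ on every $k$-element input.
We show that the exponent must tend to $0$ with the arity already when the input is a single binary relation. Without structured input, the error is $O(1/n)$ in all arities.
\end{abstract}

\begin{keyword}
Projectivity \sep Structured input \sep Finite exchangeability \sep AHK representation \sep Statistical relational artificial intelligence
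\end{keyword}

\end{frontmatter}

\section{Introduction}

A statistical relational model specifies a probability distribution over possible worlds for each database that it is given.
Such a model is \emph{projective} if the probability of a statement about some individuals depends only on what the database says about those individuals.
Queries to a projective model can be answered on a small part of the database, and a model fitted to a sample keeps its meaning on the whole population.

Projective families of distributions are completely classified.
Jaeger and Schulte \cite{JS20} treated inputs that are plain sets, and Weitk\"amper \cite[Theorem 1]{W} extended the classification to inputs that are relational structures.
The projective families are those with an \emph{AHK representation}: each atom is computed from the extensional data on its arguments and from independent random variables attached to sets of its arguments.

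The hypothesis of this theorem concerns databases of every finite size. It gives no information about a model that is projective only as long as the population stays below some bound.

\begin{example}\label{ex:seats}
Let $n$ be even. Given a graph with at most $n$ nodes, place the nodes uniformly at random in $n$ seats, which are arranged in pairs.
Two nodes in the same pair receive random colours from $\{0,1\}$, conditioned to differ if and only if the nodes are adjacent. All other colour choices are uniform and independent.
This model is projective on graphs with at most $n$ nodes.
Two given nodes differ in colour with probability $\frac12\pm\frac1{2(n-1)}$, where the sign depends on their adjacency.
No AHK model behaves in this way, since the colours that it assigns cannot depend on the edges. However, the discrepancy vanishes as $n$ grows.
\end{example}

We ask how large $n$ must be before projectivity up to size $n$ forces an approximate AHK representation on inputs of size $k$.
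For unstructured input, the argument of Diaconis and Freedman \cite{DF} answers this.
One draws a world of size $n$ and samples individuals from it with replacement. The error is at most $\binom k2/n$, for any vocabulary.
With structured input this argument is unavailable, because the sampled individuals need not stand in the extensional relations that the input prescribes.

Suppose that there are $b$ intensional symbols, of arity at most $r$.
We show that a domain size of order $b^{2^{r-1}}$ suffices, with an explicit constant that does not depend on the extensional vocabulary (Theorem \ref{thm:upper}).
This strengthens the representation theorem of \cite{W}, which we recover by a limit argument.
We then show that the order $b^{2^{r-1}}$ is necessary (Theorem \ref{thm:lower}).
Thus the threshold is linear in $b$ for unary intensional predicates, quadratic for binary ones and quartic for ternary ones.

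Finally, we consider the rate of convergence in $n$.
Our bound is $O(n^{-2^{-r}})$. Among bounds that are uniform in the extensional vocabulary, its exponent is optimal up to a factor of $16$ (Theorem \ref{thm:rate}).
Even for one fixed vocabulary of each arity $r\geq4$, no exponent above $4/(r-2)$ is possible (Theorem \ref{thm:fixed}).

\section{Preliminaries}

We mostly follow the terminology of \cite{W}, and write $[n]$ for $\{1,\dots,n\}$.

\subsection{Logical preliminaries}

All vocabularies are finite and consist of relation symbols of positive arity.
Let $\Ext\subseteq\Int$ be vocabularies. The symbols of $\Ext$ are \emph{extensional}, and those of $\Int\setminus\Ext$ are \emph{intensional}.
\emph{Throughout, $b\geq1$ bounds the number of intensional symbols and $r\geq1$ bounds their arity.}
The number and the arities of the extensional symbols are unrestricted.

An \emph{input} is a finite $\Ext$-structure $\fD$, with domain $D$. A \emph{world} over $\fD$ is an expansion of $\fD$ to $\Int$.
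The \emph{support} of a ground atom is the set of its arguments. At most $br^r$ intensional atoms have a given support.
We identify truth values with $0$ and $1$.

\subsection{Probabilistic preliminaries}

A \emph{family of distributions} $(P)$ assigns to each input $\fD$ a distribution $P_\fD$ on the worlds over $\fD$.
It is \emph{projective} if every embedding $\fD'\hookrightarrow\fD$ pulls $P_\fD$ back to $P_{\fD'}$. It is \emph{exchangeable} if this holds for isomorphisms.

We write $\|\nu-\nu'\|=\max_A|\nu(A)-\nu'(A)|$ for total variation distance, which does not increase under Markov kernels.
Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. Pinsker's inequality states that $2\|\nu-\nu'\|^2\leq\mathrm{KL}(\nu\,\|\,\nu')$.

A \emph{product law} $\mu$ makes all ground extensional atoms true independently, each with a probability that depends only on its relation symbol.
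Drawing an input $\fD$ on $D$ from $\mu$, and then a world from $P_\fD$, gives a distribution $P^\mu_D$ on $\Int$-structures. Note that
\[
\|P^\mu_{[k]}-Q^\mu_{[k]}\|=\E_{\fD\sim\mu}\|P_\fD-Q_\fD\|,
\]
where $\fD$ has domain $[k]$.
When $\mu$ is uniform, we denote this \emph{mean distance} by $\mdist_k(P,Q)$.
The \emph{worst-case distance} $\dist_k(P,Q)$ is the maximum of $\|P_\fD-Q_\fD\|$ over all inputs on $[k]$.

\subsection{AHK models}

We use the following coordinate-free form of the definition in \cite{W}.

\begin{definition}
Attach independent variables $U_e$, uniform on $[0,1]$, to all subsets $e$ of the domain with $|e|\leq r$, including the empty set.
An \emph{AHK model} is a measurable rule that computes the intensional atoms with support $e$ from the substructure $\fD|_e$ and the variables $(U_g)_{g\subseteq e}$, and that commutes with renaming the elements of $e$.
\end{definition}

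We identify an AHK model with the family of distributions that it induces, which is clearly projective.
We will use the theorem of Jaeger and Schulte \cite{JS20} that, for $\Ext=\emptyset$, every projective family is induced by an AHK model.
This is the relational form of the Aldous--Hoover--Kallenberg theorem \cite{Kal}.

\section{Projectivity on bounded domains}

\begin{definition}
An \emph{$n$-projective} family assigns a distribution $P_\fD$ to every input with at most $n$ elements, in such a way that every embedding $\fD'\hookrightarrow\fD$ between these inputs pulls $P_\fD$ back to $P_{\fD'}$.
\end{definition}

\begin{theorem}\label{thm:upper}
Let $k\geq r$, let $0<\varepsilon\leq1$ and let $\mu$ be a product law. Put
\[
M:=\frac{4(r+1)^{r+2}\,k^{r+1}\,b}{\varepsilon^2}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $(P)$ is $n$-projective and $n\geq M^{2^{r-1}}$, then there is an AHK model $(Q)$ with $\|P^\mu_{[k]}-Q^\mu_{[k]}\|\leq\varepsilon$.
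\item If $(P)$ is exchangeable and $n\geq M^{2^{r}}$, then there is an AHK model $(Q)$ such that the marginal of $P^\mu_{[n]}$ on $[k]$ is within distance $\varepsilon$ of $Q^\mu_{[k]}$.
\end{enumerate}
\end{theorem}

Part (b) assumes no projectivity. It applies, for instance, to any Markov logic network or probabilistic logic program without constants.
On a large random database, the statistics of $k$ individuals under such a model are nearly those of a projective model, which may depend on $n$.

We give two consequences before turning to the proof.

\begin{corollary}\label{cor:worst}
Fix $\Ext$, $\Int$ and $k\geq r$. There is a constant $C$ such that, for every $n\geq k$ and every $n$-projective family $(P)$, some AHK model $(Q)$ satisfies
\[
\dist_k(P,Q)\leq Cn^{-2^{-r}}.
\]
For $\mdist_k$, one can take $C=2\sqrt{(r+1)^{r+2}k^{r+1}b}$, independently of $\Ext$.
\end{corollary}

\begin{proof}
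The second claim is Theorem \ref{thm:upper}(a) solved for $\varepsilon$; it is trivial if the bound exceeds $1$.
The first follows because $\dist_k$ is at most $\mdist_k$ times the number of inputs on $[k]$.
\end{proof}

\begin{corollary}[{\cite[Theorem 1]{W}}]\label{cor:exact}
Every projective family is induced by an AHK model.
\end{corollary}

\begin{proof}
Let $(P)$ be projective. By Corollary \ref{cor:worst}, there are AHK models $(Q^k)$ with $\dist_k(P,Q^k)\leq1/k$. By projectivity, $Q^k_\fD\to P_\fD$ for every input $\fD$.

Let $L^*$ have an $m$-ary symbol $S_\psi$ for each $m$-ary intensional symbol $S$ and each complete quantifier-free $\Ext$-type $\psi$ in $m$ variables.
Declare $S_\psi(\vec a)$ true if $\vec a$ has the equality pattern of $\psi$ and the rule of $Q^k$ makes $S(\vec a)$ true when $\vec a$ is given the type $\psi$. Here the same variables $U_e$ are used for all $\psi$.
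This defines a projective $L^*$ family with unstructured input.
A subsequence of these families converges on every finite domain. The limit is projective, so it has an AHK model by \cite{JS20}.
Reading $S(\vec a)$ as $S_\psi(\vec a)$, where $\psi$ is the type of $\vec a$ in the input, turns this into an AHK model for $(P)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

We set aside some reference individuals, and treat the atoms that link a set $f$ to them as latent variables attached to $f$.
An entropy argument, as in \cite{RT,BH}, makes the latent variables of the highest arity nearly independent given those of lower arity.
We repeat this once for each arity.

Let $\fX$ have law $P^\mu_{[n]}$, which is invariant under permutations of $[n]$.
We identify a set of ground atoms with the random vector of their truth values in $\fX$.
Put $K=[k]$. We will choose sets
\[
\emptyset=R_0\subseteq R_1\subseteq R_2\subseteq\dots\subseteq[n]\setminus K.
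\]

\begin{definition}
A set $e$ is \emph{$i$-light} if $|e\setminus R_l|\leq r-l$ for all $0\leq l\leq i$.

For $S\subseteq K$, let $W_i(S)$ consist of all extensional atoms with support contained in $S\cup R_i$, and all intensional atoms with $i$-light support contained in $S\cup R_i$.

For $f\subseteq K$ with $|f|=r-i$, let $T_f$ consist of the intensional atoms whose support is $i$-light and has the form $f\cup s$ with $s\subseteq R_i$.
\end{definition}

Thus $W_0(K)$ is the substructure of $\fX$ on $K$.
An $i$-light subset of $S\cup R_i$ either meets $S$ in exactly $r-i$ elements or is $(i+1)$-light. Hence
\begin{equation}\label{eq:layers}
W_i(S)\subseteq W_{i+1}(S)\cup\bigcup_{f\subseteq S,\ |f|=r-i}T_f,
\end{equation}
and the sets on the right are disjoint.

\begin{lemma}\label{lem:count}
If $|f|=r-i$, then $T_f$ has at most $h_i:=br^r\prod_{l=1}^i(1+|R_l|)$ atoms. In particular, $H(T_f)\leq h_i$.
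\end{lemma}

\begin{proof}
If $f\cup s$ is $i$-light, then $|s\setminus R_l|\leq i-l$ for $0\leq l\leq i$. In particular, $|s|\leq i$.
List the elements of $s$, beginning with those that enter the chain $R_1\subseteq\dots\subseteq R_i$ last. Then the $p$-th element lies in $R_{i-p+1}$.
So $s$ is obtained by selecting at most one element from each of $R_1,\dots,R_i$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $0\leq i\leq r$, let $R_0,\dots,R_i$ be given, and let $m\geq1$ be an integer with $|R_i|+km\leq n$.
Then $R_{i+1}$ can be chosen such that $|R_{i+1}|+k\leq|R_i|+km$ and the following holds.

Draw $W_{i+1}(K)$ from its true law. Then, independently for all $f\subseteq K$ of size $r-i$, draw $T_f$ from its conditional law given $W_{i+1}(f)$.
The law of $W_i(K)$ obtained through \eqref{eq:layers} is within distance $\sqrt{k^rh_i/m}$ of its true law.
\end{lemma}

\begin{proof}
Put $j=r-i$ and fix $f\subseteq K$ of size $j$.
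For $R_i\subseteq R\subseteq[n]\setminus f$, let $Z(R)$ consist of the following atoms with support contained in $f\cup R$: all extensional ones, and those intensional ones whose support is $i$-light and does not contain $f$.

Permutations that fix $R_i$ pointwise preserve $i$-lightness and the law of $\fX$.
Hence $H(T_f\mid Z(R))$ depends only on $t=|R\setminus R_i|$, and not otherwise on $R$ or $f$. Call it $\varphi(t)$.
The function $\varphi$ is non-increasing, takes values in $[0,h_i]$, and is defined at least for $0\leq t\leq m(k-j)$.
By telescoping, there is a $t\leq(m-1)(k-j)$ with
\[
\varphi(t)-\varphi(t+k-j)\leq h_i/m.
\]
Obtain $R_{i+1}$ by adding to $R_i$ any $t$ further elements of $[n]\setminus K$. This is possible since $|R_i|+t+k\leq|R_i|+km\leq n$.

Now $Z(R_{i+1})=W_{i+1}(f)$.
Moreover, $Z(R_{i+1}\cup(K\setminus f))$ contains $W_{i+1}(K)$ and every $T_{f'}$ with $f'\neq f$ and $|f'|=j$, because no intensional atom in these sets has a support containing $f$.

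Enumerate the $j$-element subsets of $K$ as $f_1,f_2,\dots$.
By the chain rule, the relative entropy of the true law of $(W_{i+1}(K),T_{f_1},T_{f_2},\dots)$ with respect to the law in the statement is
\begin{multline*}
\sum_l\Bigl(H\bigl(T_{f_l}\mid W_{i+1}(f_l)\bigr)-H\bigl(T_{f_l}\mid W_{i+1}(K),T_{f_1},\dots,T_{f_{l-1}}\bigr)\Bigr)\\
\leq\binom kj\bigl(\varphi(t)-\varphi(t+k-j)\bigr)\leq\frac{k^rh_i}{m}.
\end{multline*}
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $p=r$ in case (a) and $p=r+1$ in case (b).

\emph{The reference sets.}
Put $\lambda=\lceil(r+1)^2k^r/\varepsilon^2\rceil$. We apply Lemma \ref{lem:step} for $i=0,\dots,p-1$ with $m=\lambda h_i$, so that each step has error at most $\varepsilon/(r+1)$.
To check that there is enough room, let $N_i=k\lambda h_i$. Since $|R_i|\leq h_i\leq N_i$, step $i$ is possible if $n\geq2N_i$, and it yields $1+|R_{i+1}|\leq2N_i$.
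Therefore
\[
2N_{i+1}=2N_i(1+|R_{i+1}|)\leq(2N_i)^2.
\]
As $2N_0\leq M$, we obtain $2N_i\leq M^{2^i}\leq n$ for all $i<p$.

\emph{The last layer.}
The set $W_p(K)$ consists of $W_p(\emptyset)$ and of extensional atoms whose support meets $K$. These two parts are independent.
In case (b), this holds because no set is $(r+1)$-light, so that all atoms involved are extensional.
In case (a), $n$-projectivity says that the law of $\fX|_{R_r}$ given the entire input depends only on the input on $R_r$. That part of the input is independent of the rest.

\emph{The model.}
Let $\fD$ be any input, and regard $R_p$ as disjoint from $D$. The sets of atoms $W_i(S)$ and $T_f$ are defined for $S,f\subseteq D$ as before.
Split each $U_e$ into three independent uniform variables.
The first components of the $U_{\{a\}}$ order $D$, and so identify each $f\subseteq D$ of size at most $r$ with $[|f|]\subseteq K$. All draws attached to $f$ are made through this identification.
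On the null event that two elements of $f$ tie, we declare the intensional atoms with support $f$ false.
The model proceeds as follows.
\begin{enumerate}
\item It uses the second component of $U_\emptyset$ to draw $W_p(\emptyset)$ from its true law.
\item For $e\subseteq D$ with $1\leq|e|\leq r$, it uses the second component of $U_e$ to draw from $\mu$ all extensional atoms with support $e\cup s$, where $\emptyset\neq s\subseteq R_p$.
\item For $i=p-1,\dots,0$ and each $f\subseteq D$ of size $r-i$, it uses the third component of $U_f$ to draw $T_f$ from its conditional law given $W_{i+1}(f)$. For conditions of probability zero, it sets $T_f$ to zero.
\item For each nonempty $f\subseteq D$ of size at most $r$, it outputs the intensional atoms with support $f$. These belong to $T_f$.
\end{enumerate}
By \eqref{eq:layers} and induction, $W_{i+1}(f)$ is available when it is needed, and $T_f$ depends only on $\fD|_f$ and $(U_e)_{e\subseteq f}$. The rule commutes with renaming. So it is an AHK model $(Q)$.

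\emph{The error.}
Run the model on an input drawn from $\mu$ on $K$, and condition on the random order.
Draw independently from $\mu$ those extensional atoms of $W_p(K)$ that the model does not use.
By the independence established above, $W_p(K)$ then has its true law.
By permutation invariance, the passage from $W_{i+1}(K)$ to $W_i(K)$ is the Markov kernel of Lemma \ref{lem:step}, whichever order was drawn.
Each of the $p$ kernels therefore increases the distance from the true law by at most $\varepsilon/(r+1)$.
Averaging over the order shows that $Q^\mu_K$ is within $\varepsilon$ of the law of $\fX|_K$. In case (a), the latter is $P^\mu_K$.
\end{proof}

\section{Optimality of the domain size}

In the preceding proof, each additional unit of arity squares the required domain size. This cannot be avoided.

\begin{theorem}\label{thm:lower}
For every $r\geq1$ there are constants $C_r,\varepsilon_r>0$ such that the following holds for all sufficiently large powers of two $d$.
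Let $n=2^{-17}d^{2^{r-1}}$.
There is an $n$-projective family $(P)$, with at most $C_rd$ extensional symbols, all unary, and at most $C_rd$ intensional symbols of arity at most $r$, such that
\[
\mdist_{2r}(P,Q)\geq\varepsilon_r
\]
for every projective family $(Q)$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $r\geq1$, $k\geq2r$ and $0<\varepsilon<\varepsilon_r$.
Let $n(b)$ be the least $n\geq k$ such that every $n$-projective family $(P)$ with at most $b$ intensional symbols of arity at most $r$ has an AHK model $(Q)$ with $\mdist_k(P,Q)\leq\varepsilon$. Then
\[
n(b)=\Theta\bigl(b^{2^{r-1}}\bigr)\qquad(b\to\infty).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(a).
For the lower bound, apply Theorem \ref{thm:lower} with the largest power of two $d\leq b/C_r$. Taking marginals gives $\mdist_k(P,Q)\geq\mdist_{2r}(P,Q)$.
\end{proof}

The same construction limits the rate of convergence when the intensional symbols are fixed.

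\begin{theorem}\label{thm:rate}
For every $r\geq3$ there are a constant $c_r>0$ and a fixed set of intensional symbols of arity at most $r$ with the following property.
For all sufficiently large $n$, there is an $n$-projective family $(P)$ over some unary extensional vocabulary such that every projective family $(Q)$ satisfies
\[
\mdist_{2r-2}(P,Q)\geq c_r\,n^{-16\cdot2^{-r}}.
\]
\end{theorem}

\subsection*{Proof of Theorems \ref{thm:lower} and \ref{thm:rate}}

We construct linear equations that can be solved consistently on all small parts, although every global assignment violates a constant fraction of them.
We then repeatedly replace the number of bits stored per tuple by its square root, at the price of one unit of arity.

Let $V=\F_2^d$, and let $\M_t$ be the space of $t$-linear forms $V^t\to\F_2$. It has dimension $d^t$, with coordinates given by evaluation at tuples of basis vectors.
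By induction on $t$, a nonzero form in $\M_t$ equals $1$ on at least a fraction $2^{-t}$ of $V^t$.

\begin{definition}
A \emph{test system} of dimension $d$ and degree $t$ consists of the following finite data.
\begin{enumerate}
\item A set of \emph{roles}. Each role $\alpha$ has a set $Y_\alpha$ of \emph{labels}, whose size is a power of two. For a set $S$ of roles, put $Y_S=\prod_{\alpha\in S}Y_\alpha$.
\item A set of \emph{tables}, each with a nonempty set of roles as its \emph{scope}. An \emph{assignment} gives each table $T$ with scope $S$ a function $Y_S\to\M_t$. We write $T(y)$ also when $y$ has additional coordinates.
\item A set of \emph{tests}. A test with scope $S$ is an equation
\begin{equation}\label{eq:test}
\sum_l T_l(y)\bigl(p_l(y)\bigr)=c(y)\qquad(y\in Y_S),
\end{equation}
where the $T_l$ are tables with scopes contained in $S$, and $p_l\colon Y_S\to V^t$ and $c\colon Y_S\to\F_2$ are fixed functions.
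\end{enumerate}
The \emph{size} of the system is the total number of tables, tests and summands in tests.
The system has \emph{rank $j$} if the scopes of tables have at most $j$ elements and those of tests at most $j+1$.
The \emph{cost} of an assignment is the sum, over all tests, of the probability that \eqref{eq:test} fails for uniform $y$. The \emph{gap} is the minimal cost.

The system is \emph{$n$-solvable} if one can attach a distribution $\nu_B$ to every choice $B=(B_\alpha)$ of sets $B_\alpha\subseteq Y_\alpha$ with $|B_\alpha|\leq n$, as follows.
Each $\nu_B$ is a distribution on assignments to the table entries with labels from $B$. It satisfies all tests at labels from $B$ with probability one. If $B'\subseteq B$, then $\nu_B$ restricts to $\nu_{B'}$.
\end{definition}

\begin{lemma}\label{lem:encode}
Consider an $n$-solvable test system of dimension $d$ and degree $t$, with $k\leq n$ roles, $m$ tests and gap at least $\gamma$.
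Take $\sum_\alpha\log_2|Y_\alpha|$ unary extensional symbols. For each table, take $d^t$ intensional symbols whose arity is the size of its scope.
Then there is an $n$-projective family $(P)$ with $\mdist_k(P,Q)\geq\gamma/m$ for every projective $(Q)$.
\end{lemma}

\begin{proof}
Identify the set of roles with $[k]$. The extensional symbols encode a label $y_\alpha(a)\in Y_\alpha$ for every element $a$ and every role $\alpha$.
Given $\fD$ with $|D|\leq n$, put $B_\alpha=\{y_\alpha(a):a\in D\}$ and draw from $\nu_B$.
If $T$ has scope $\alpha_1<\dots<\alpha_j$, let its $d^t$ relations at $(a_1,\dots,a_j)$ be the coordinates of $T(y_{\alpha_1}(a_1),\dots,y_{\alpha_j}(a_j))$.
The compatibility of the $\nu_B$ makes this family $n$-projective.

In a world on $[k]$, let element $\alpha$ play role $\alpha$. That is, put $y=(y_\alpha(\alpha))_\alpha$, and read $T(y)$ from the relations at the tuple that lists the scope of $T$.
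Under $(P)$, all tests hold at $y$.

Now let $(Q)$ be projective, and take a uniform input on $[k]$. Condition on the labels $y_\beta(\alpha)$ with $\beta\neq\alpha$, which leaves $y$ uniform.
Let $\fD^*$ have an element $(\alpha,z)$ for each role $\alpha$ and each $z\in Y_\alpha$. This element has label $z$ for role $\alpha$, and the fixed label $y_\beta(\alpha)$ for each other role $\beta$.
A world over $\fD^*$ defines an assignment, by reading $T(y)$ at the elements $(\alpha,y_\alpha)$. Its cost is at least $\gamma$.
The elements $(\alpha,y_\alpha)$ form a copy of our input on $[k]$. So, by projectivity, the expected number of tests that fail at $y$ under $(Q)$ is at least $\gamma$.
Hence some test fails with probability at least $\gamma/m$.
\end{proof}

The initial system uses the standard random construction of sparse vectors without short linear dependencies (cf.\ \cite{Gal}).

\begin{lemma}\label{lem:base}
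Let $d$ be a power of two with $d^t\geq2^{17}$. There is a $2^{-17}d^t$-solvable test system of dimension $d$, degree $t$, rank $1$, size $11$ and gap at least $1/4$. It has two roles, with $32d^t$ labels each.
\end{lemma}

\begin{proof}
Put $m=d^t$, $N=32m$ and $n=2^{-17}m$.
For each $z\in[N]$, let $\lambda_z\colon\M_t\to\F_2$ be the sum of four coordinate functionals, all drawn uniformly and independently.
If $s$ given $\lambda_z$ sum to zero, then at least $2s$ of their $4s$ draws repeat an earlier draw.
So the probability of a dependency among at most $n$ of the $\lambda_z$ is at most
\[
\sum_{s=1}^n\binom Ns2^{4s}\Bigl(\frac{4s}m\Bigr)^{2s}\leq\sum_{s=1}^n\Bigl(\frac{2^{13}\mathrm{e}s}m\Bigr)^s\leq\sum_{s\geq1}\Bigl(\frac{\mathrm e}{16}\Bigr)^s<1.
\]
Fix a choice without such a dependency.
Take two roles with labels $x,z\in[N]$, two tables $A(x)$ and $A'(z)$, and the test
\[
\lambda_z(A(x))+\lambda_x(A'(z))=c(x,z),
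\]
which has eight summands.
Choose $c$ uniformly at random. By Hoeffding's inequality, a given assignment has cost below $1/4$ with probability at most $\exp(-N^2/8)$.
There are only $2^{2Nm}=2^{N^2/16}$ assignments, so some $c$ gives gap at least $1/4$.

A solution on label sets of size at most $n$ extends to one more label, because the new entry has to satisfy at most $n$ independent linear equations.
Thus the restriction maps between the affine solution spaces are surjective, and the uniform distributions on these spaces are compatible.
\end{proof}

The next lemma is a multilinear variant of the self-correction argument of Blum, Luby and Rubinfeld \cite{BLR}.

\begin{lemma}\label{lem:blr}
Let $F,G\colon V^t\to\M_t$, and let $\delta=\Pr[F(x)(z)\neq G(z)(x)]$ for independent uniform $x,z\in V^t$.
Then there is a $T\in\M_{2t}$ with $\Pr[G(z)\neq T(\cdot,z)]\leq9\cdot4^t\delta$.
\end{lemma}

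\begin{proof}
We may assume that $\eta:=4^t\delta<1/9$.
Suppose that $z^1,\dots,z^s$ are random points, each uniform on $V^t$, and that $\sum_l\psi(z^l)=0$ always holds for all $\psi\in\M_t$.
For an independent $x$, we have $\sum_lG(z^l)(x)=\sum_lF(x)(z^l)=0$ except with probability $s\delta$. Hence
\begin{equation}\label{eq:relation}
\Pr\Bigl[\sum_lG(z^l)\neq0\Bigr]\leq2^ts\delta.
\end{equation}
For $w,z\in V^t$ put
\[
G_w(z)=\sum_{\omega\in\{0,1\}^t}G(w_1+\omega_1z_1,\dots,w_t+\omega_tz_t).
\]
If $w$ is uniform, so is each of these $2^t$ points. The corresponding sum for a form $\psi\in\M_t$ equals $\psi(z)$.
For fixed $z$ and independent uniform $w,w'$, \eqref{eq:relation} therefore gives $\Pr[G_w(z)\neq G_{w'}(z)]\leq2\eta$.
So there is a value $\widetilde G(z)$ with $\Pr[G_w(z)\neq\widetilde G(z)]\leq2\eta$.

Let $z,z',z''$ agree outside one coordinate $i$, with $z_i+z'_i=z''_i$.
By \eqref{eq:relation}, $G_w(z)+G_w(z')=G_w(z'')$ except with probability $3\eta$.
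Since $3\eta+3\cdot2\eta<1$, it follows that $\widetilde G(z)+\widetilde G(z')=\widetilde G(z'')$.
Thus $T(x,z):=\widetilde G(z)(x)$ belongs to $\M_{2t}$.
Finally, for independent uniform $z$ and $w$, \eqref{eq:relation} gives $\Pr[G(z)\neq G_w(z)]\leq2\eta$. Hence $\Pr[G(z)\neq\widetilde G(z)]\leq4\eta$.
\end{proof}

\begin{lemma}\label{lem:halve}
Suppose that there is an $n$-solvable test system of degree $2t$, rank $j$, size at most $w$ and gap at least $\gamma$.
Then there is an $n$-solvable test system of the same dimension, with degree $t$, rank $j+1$, size at most $5w$ and gap at least $\gamma/(1+9\cdot8^tw)$.
It has two additional roles, each with label set $V^t$.
\end{lemma}

\begin{proof}
Write $x,z\in V^t$ for the labels of the new roles.
Replace each table $T(y)$ by two tables $F_T(y,x)$ and $G_T(y,z)$.
For each summand of each old test \eqref{eq:test}, write $p_l=(p'_l,p''_l)\in V^t\times V^t$, and add a table $J_l(y)$ with the scope of that test.
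The new tests are
\begin{align}
F_T(y,x)(z)&=G_T(y,z)(x)&&\text{for each old table,}\label{eq:t1}\\
J_l(y)(z)&=G_{T_l}(y,z)\bigl(p'_l(y)\bigr)&&\text{for each old summand,}\label{eq:t2}\\
\textstyle\sum_lJ_l(y)\bigl(p''_l(y)\bigr)&=c(y)&&\text{for each old test.}\label{eq:t3}
\end{align}
The claims about rank and size follow by counting.

Given a partial solution of the old system, put
\[
F_T(y,x)=T(y)(x,\cdot),\qquad G_T(y,z)=T(y)(\cdot,z),\qquad J_l(y)=T_l(y)(p'_l(y),\cdot).
\]
This satisfies the new tests. Each new entry is a fixed function of an old entry whose labels are among its own, so the construction commutes with restriction. Hence the new system is $n$-solvable.

Now take a new assignment of cost $\gamma'$.
For each $T$ and $y$, apply Lemma \ref{lem:blr} to $F_T(y,\cdot)$ and $G_T(y,\cdot)$ to define $T(y)\in\M_{2t}$.
If $\delta_T$ is the failure probability of \eqref{eq:t1}, then
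\[
\Pr[G_T(y,z)\neq T(y)(\cdot,z)]\leq9\cdot4^t\delta_T.
\]
Suppose that $J_l(y)\neq T_l(y)(p'_l(y),\cdot)$. These two forms differ at a fraction at least $2^{-t}$ of all $z$.
At each such $z$, either \eqref{eq:t2} fails or $G_{T_l}(y,z)\neq T_l(y)(\cdot,z)$.
Writing $\delta_l$ for the failure probability of \eqref{eq:t2}, we obtain
\[
\Pr[J_l(y)\neq T_l(y)(p'_l(y),\cdot)]\leq2^t(\delta_l+9\cdot4^t\delta_{T_l})\leq9\cdot8^t\gamma'.
\]
An old test can fail at $y$ only if \eqref{eq:t3} fails or this event occurs for one of its summands.
Therefore $\gamma\leq\gamma'+9\cdot8^tw\gamma'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Start with Lemma \ref{lem:base} for $t=2^{r-1}$, and apply Lemma \ref{lem:halve} $r-1$ times.
The result is an $n$-solvable system of degree $1$ and rank $r$, with $2r$ roles.
Its size is bounded above, and its gap is bounded away from zero, in terms of $r$ alone.
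Every label has $O_r(d)$ bits. Now apply Lemma \ref{lem:encode}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $d$ be the least power of two with $2^{-17}d^{2^{r-3}}\geq n$.
The preceding proof gives an $n$-solvable system of dimension $d$, degree $1$ and rank $r-2$, with $2r-4$ roles. Its size is bounded in terms of $r$, and its gap is at least some $\gamma=\gamma(r)>0$.
We convert it into a system of dimension $1$, whose entries are single bits.

Add two roles with labels $i,i'\in[d]$. Replace each table $T(y)$ by a table $T(y,i)$, intended to hold its $i$-th coordinate.
For each test \eqref{eq:test}, add tables $\sigma(y,i)$ and $\sigma'(y,i')$. Both are intended to hold the partial sums of $z_i(y):=\sum_lT_l(y,i)\,p_l(y)_i$.
Replace the test by the four tests
\begin{align*}
\sigma(y,i)&=\sigma'(y,i')&&\text{if }i=i',\\
\sigma(y,i)&=z_i(y)&&\text{if }i=1,\\
\sigma(y,i)&=\sigma'(y,i')+z_i(y)&&\text{if }i=i'+1,\\
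\sigma(y,i)&=c(y)&&\text{if }i=d.
\end{align*}
These have the form \eqref{eq:test}, with all coefficients and the right-hand side zero where the condition fails.

The intended values show that the new system is $n$-solvable.
If an old test fails at $y$, then one of its four replacements fails at $(y,i,i')$ for some $i,i'$. So the new gap is at least $\gamma/d^2$.
The system has $2r-2$ roles. Its tables have scopes of size at most $r$, and the tables and their scopes do not depend on $d$.
Since $d^2=O_r(n^{16\cdot2^{-r}})$, Lemma \ref{lem:encode} gives the result.
\end{proof}

\section{Projectivity over a fixed vocabulary}

The extensional vocabularies of the last section grow with $n$.
One might therefore hope that each fixed vocabulary admits the rate $O(1/n)$ of the unstructured case. The next theorem refutes this from arity $7$ onwards.

\begin{theorem}\label{thm:fixed}
Let $\Ext$ consist of one binary symbol $E$, and let $r\geq4$.
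There are a constant $c_r>0$ and a fixed set of intensional symbols of arity at most $r$ with the following property.
For every $n\geq r+1$, there is an $n$-projective family $(P)$ such that every projective family $(Q)$ satisfies
\[
\dist_{r+1}(P,Q)\geq c_r\,n^{-4/(r-2)}.
\]
\end{theorem}

Each edge is split into two random shares, one for each endpoint. Every element publishes an encoding of its shares, and every pair publishes a certificate that its two shares add up to the edge.
The labels used in the encoding can no longer be supplied by the input. We generate them at random, and show that a few second moments suffice to make the certificates sound.

\begin{proof}
Put $\ell=r-2$, and let $q$ be the least power of two with $q\geq2\ell n^{1/\ell^2}$.

\emph{The code.}
Let $\Lambda=\F_q^\ell$ and $I=I_0^\ell\subseteq\Lambda$, where $I_0\subseteq\F_q$ has $\lfloor q/\ell\rfloor$ elements. Then $|I|^\ell\geq n$.
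Fix an $\F_2$-linear map $\tau\colon\F_q\to\F_2$ with $\tau(1)=1$.
Extend a function $I\to\F_2$ to $\Lambda$ by interpolating it with a polynomial of degree less than $|I_0|$ in each variable, and then applying $\tau$. This extension operator is $\F_2$-linear.
The polynomial has total degree at most $q-\ell\leq q-2$, so the extension sums to zero on every affine line.
Applying the operator in each argument extends any $a\colon I^\ell\to\F_2$ to a function $\hat a\colon\Lambda^\ell\to\F_2$, which sums to zero whenever one argument runs through a line.

For $i\in I$, choose a permutation $\pi_i$ of $\Lambda$ whose cycles are $\{i\}$ and the sets $L\setminus\{i\}$, for the lines $L$ through $i$.
Choose a set $\Gamma_i$ containing exactly one point of each cycle. The density $\theta=|\Gamma_i|/|\Lambda|$ does not depend on $i$, and $\theta\geq1/q$.
If $g\colon\Lambda\to\F_2$ sums to zero on lines, then it sums to $g(i)$ on each cycle. Hence there is a unique $s_{g,i}\colon\Lambda\to\F_2$ that vanishes on $\Gamma_i$ and satisfies
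\[
s_{g,i}(\pi_i z)=s_{g,i}(z)+g(z)+\mathbf 1[z\in\Gamma_i]\,g(i)\qquad(z\in\Lambda).
\]

\emph{The family.}
Let $|D|\leq n$. Draw a uniform injection $v\mapsto i^v=(i^v_1,\dots,i^v_\ell)$ from $D$ to $I^\ell$, and independent uniform points $\xi_x\in\Lambda$ for $x\in D$.
Then draw functions $a_u\colon I^\ell\to\F_2$ for $u\in D$, uniformly subject to
\[
a_u(i^v)+a_v(i^u)=\mathbf 1[E(u,v)\vee E(v,u)]\qquad(u\neq v).
\]
The equations for different unordered pairs involve disjoint pairs of unknowns.
So the law of $(i^u,\xi_u,a_u)_{u\in D'}$, for $D'\subseteq D$, is the one obtained from the input $\fD|_{D'}$.
The following relations therefore define an $n$-projective family $(P)$:
\begin{align*}
A(u,x_1,\dots,x_\ell)&=\hat a_u(\xi_{x_1},\dots,\xi_{x_\ell}),\\
B_j(u,v,x_1,\dots,x_j)&=\hat a_u(\xi_{x_1},\dots,\xi_{x_j},i^v_{j+1},\dots,i^v_\ell)&&(0\leq j<\ell),\\
N_j(v,x,y)&=\mathbf 1[\xi_y=\pi_{i^v_j}\xi_x]&&(1\leq j\leq\ell),\\
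Z_j(v,x)&=\mathbf 1[\xi_x\in\Gamma_{i^v_j}]&&(1\leq j\leq\ell),\\
S_j(u,v,x_1,\dots,x_j)&=s_{g,i^v_j}(\xi_{x_j})&&(1\leq j\leq\ell).
\end{align*}
In the last line, $g(z)=\hat a_u(\xi_{x_1},\dots,\xi_{x_{j-1}},z,i^v_{j+1},\dots,i^v_\ell)$. All arities are at most $\ell+2=r$.
We use $B_\ell(u,v,\vec x)$ as another name for the atom $A(u,\vec x)$.

For a given $j$, write $x=x_j$ and suppress the arguments $u,v,x_1,\dots,x_{j-1}$.
With $\oplus$ for addition modulo $2$, the worlds of $(P)$ always satisfy
\begin{gather}
B_0(u,v)\oplus B_0(v,u)=\mathbf 1[E(u,v)\vee E(v,u)]\qquad(u\neq v),\label{eq:top}\\
Z_j(x)\Rightarrow\neg S_j(x),\qquad
N_j(x,y)\Rightarrow S_j(y)=S_j(x)\oplus B_j(x)\oplus Z_j(x)B_{j-1}.\label{eq:rules}
\end{gather}

\emph{Two coupled runs.}
Let $(Q)$ be projective, and put $\varepsilon=\dist_{r+1}(P,Q)$. By Corollary \ref{cor:exact}, $(Q)$ has an AHK model.
Run it twice on the $r+1$ elements $u,v,x_1,\dots,x_\ell,y$, with the same variables $U_e$. The first run has $E=\emptyset$, and the second has $E=\{(u,v),(v,u)\}$.
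For an atom $\psi$, let $\Delta\psi\in\{0,1\}$ indicate that the runs disagree on $\psi$.
They agree on every atom whose support does not contain both $u$ and $v$. This includes $N_j(x,y)$, $Z_j(x)$ and $B_\ell$.

Put $\beta_j=\E\,\Delta B_j(u,v,x_1,\dots,x_j)$. Then $\beta_\ell=0$.
Both runs satisfy \eqref{eq:top} with probability at least $1-2\varepsilon$, and in that case they disagree on $B_0(u,v)$ or on $B_0(v,u)$.
Exchanging $u$ and $v$ preserves both inputs, so $\beta_0\geq\frac12-\varepsilon$.

\emph{Second moments.}
Put $p=q^{-\ell}$. Let $(\Psi,z)$ be one of the pairs
\[
(N_j(x,y)-p,\ x),\qquad(N_j(x,y)-p,\ y),\qquad(Z_j(x)-\theta,\ x),
\]
and let $\mathcal F_z$ be generated by the $U_e$ with $z\notin e$.
Obtain $\Psi'$ from $\Psi$ by replacing $z$ with a new element. On an input without edges, the AHK model gives
$\E\bigl[\E[\Psi\mid\mathcal F_z]^2\bigr]=\E[\Psi\Psi']$.
Under $(P)$, the expectation of $\Psi\Psi'$ is zero, since the $\xi$ are independent and uniform and each $\pi_i$ is a permutation.
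The product $\Psi\Psi'$ involves at most four elements and takes values in an interval of length at most $1$. So under $(Q)$ its expectation is at most $\varepsilon$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:decouple}
|\E[\Psi Y]|\leq\sqrt\varepsilon\quad\text{for every $\mathcal F_z$-measurable $Y$ with values in $[0,1]$.}
\end{equation}

\emph{Propagation of disagreement.}
If both runs satisfy \eqref{eq:rules}, then the real number
\[
N_j(x,y)\,\bigl(\Delta S_j(y)-\Delta S_j(x)+\Delta B_j(x)-Z_j(x)\,\Delta B_{j-1}\bigr)
\]
is nonnegative.
Indeed, suppose that $N_j(x,y)=1$. If $Z_j(x)=0$, then $\Delta S_j(x)\leq\Delta S_j(y)+\Delta B_j(x)$. If $Z_j(x)=1$, then $\Delta S_j(x)=0$ and $\Delta B_{j-1}\leq\Delta S_j(y)+\Delta B_j(x)$.
The displayed number is always at least $-2$, and the rules fail in some run with probability at most $2\varepsilon$. So its expectation is at least $-4\varepsilon$.

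The first term in the bracket is $\mathcal F_x$-measurable, and the other three are $\mathcal F_y$-measurable.
By \eqref{eq:decouple}, we may replace $N_j(x,y)$ by $p$ in the expectation, at a cost of $\sqrt\varepsilon$ for each term.
As $\Delta B_{j-1}$ is $\mathcal F_x$-measurable, we may then replace $Z_j(x)$ by $\theta$ at a further cost of at most $\sqrt\varepsilon$.
Exchanging $x$ and $y$ shows that $\E\,\Delta S_j(x)=\E\,\Delta S_j(y)$. Therefore
\[
p(\beta_j-\theta\beta_{j-1})\geq-4\varepsilon-5\sqrt\varepsilon\geq-9\sqrt\varepsilon,
\]
and so $\beta_{j-1}\leq q(\beta_j+9q^\ell\sqrt\varepsilon)$ for $1\leq j\leq\ell$.
Starting from $\beta_\ell=0$, we obtain
\[
\tfrac12-\varepsilon\leq\beta_0\leq9q^\ell\sqrt\varepsilon\,(q+\dots+q^\ell)\leq18q^{2\ell}\sqrt\varepsilon.
\]
Thus $\varepsilon\geq38^{-2}q^{-4\ell}$. Since $q\leq4\ell n^{1/\ell^2}$, this gives $\varepsilon\geq38^{-2}(4\ell)^{-4\ell}n^{-4/\ell}$.
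\end{proof}

\section{Related work}

Jaeger and Schulte brought projectivity to statistical relational models \cite{JS18} and characterised it for unstructured input \cite{JS20}.
The setting of structured input, and the theorem that we refine, are due to Weitk\"amper \cite{W}.
In the language of relative exchangeability, exact representation theorems were proved by Crane and Towsner \cite{CT} and by Ackerman \cite{Ack}. These also cover classes of inputs with disjoint $n$-amalgamation for all $n$.
Braunfeld, Jahel and Marimon \cite{BJM} give conditions under which an invariant random expansion does not depend on the underlying structure at all.

Finite versions without input go back to Diaconis and Freedman \cite{DF}; see \cite{VA} for arrays.
When all predicates are unary, an $n$-projective family is what physicists call a symmetric non-signalling box with $n$ parties.
Finite de Finetti theorems for these were proved by Christandl and Toner \cite{ChT} and by Brand\~ao and Harrow \cite{BH}, and there is a recent version for general convex bodies \cite{ZKSP}.
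The closest predecessor of Theorem \ref{thm:upper} is \cite[Theorem 2]{BH}. It covers the case of part (a) in which every predicate is unary, and it is likewise independent of the number of possible inputs.
Our proof combines its entropy argument, also known as correlation rounding \cite{RT}, with the conditioning on reference individuals that underlies proofs of the Aldous--Hoover theorem \cite{Kal}.

In higher arity, Dodos, Tyros and Valettas \cite{DTV} obtain approximate representations of finite, approximately spreadable arrays, with bounds given by iterated exponentials.
Their hypothesis compares subsets of a single linear order, whereas ours compares arbitrary inputs.
Angel, Kechris and Lyons \cite{AKL} study $n$-projective families whose input is a graph or hypergraph and whose output is a linear order.
For graphs, they bound the largest distance from the uniform ordering between $\Omega(1/n)$ and $O(\sqrt{\log n/n})$.
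They also use random shares attached to edges to achieve projectivity on bounded domains.

The lower bounds adapt tools from probabilistic proof systems.
Lemma \ref{lem:halve} follows the pattern of the square-root protocol of Aaronson and Wigderson \cite{AW}, applied recursively as in the proof composition of Arora and Safra \cite{AS}.
The certificates in Theorem \ref{thm:fixed} are modelled on the sum-check protocol \cite{LFKN} and on the local decoding of Reed--Muller codes along lines.
The requirement particular to our setting is that each recursive step costs only one unit of arity and preserves projectivity exactly. This is what makes the two bounds in Corollary \ref{cor:threshold} meet.

\section{Conclusion}

The AHK representation theorem for structured input has an effective finite form.
Projectivity up to a domain size of order $b^{2^{r-1}}$ forces an approximate representation, and no smaller order does.
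This separates structured from unstructured input, where the required domain size depends neither on the number of predicates nor on their arity.

The dependence on the accuracy is less completely determined.
Uniformly over extensional vocabularies, the best exponent in the rate of convergence lies between $2^{-r}$ and $16\cdot2^{-r}$ for $r\geq3$.
If the constant may depend on the whole vocabulary, we have shown only that the best exponent lies between $2^{-r}$ and $4/(r-2)$ for $r\geq4$.
Whether it decays polynomially or exponentially in that case remains open.

\end{document}
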